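\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E_d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\rg}{\theta_{\mathrm{RGTD}}}

\title{R-GTD in the Worst Case:\\ Exact Bias and Optimal Regularizers in Singular Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
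The regularized gradient temporal-difference method (R-GTD) of Na and Lee penalizes the squared predicted values with weight $1/c$. Its error bound has an $O(1/c)$ term with an instance-dependent constant, and an unquantified term for the solution it selects when the feature interaction matrix (FIM) is singular. We determine how far these terms can be bounded uniformly. For every $c$, discount factor $\gamma$, and bound $\rho$ on the importance ratios, we compute in closed form the worst-case mean absolute bias of R-GTD over Bellman-closed features. If $\gamma^2\rho>1$, which is exactly when the FIM can be singular, this bias does not vanish as $c\to\infty$. For $\gamma=0.99$ and $\rho=2$ it stays above $99.97\%$ of the true value, even for tabular features. We then find, up to constants, the worst-case error of every even convex penalty $\Psi$ with $\Psi(x)/x^2$ nondecreasing. With $p=\log\rho/\log(1/\gamma)$, the error vanishes uniformly if and only if $\int_1^\infty\Psi(x)x^{-p-1}dx=\infty$. The best rate in this family is $c^{-1/(p-1)}$, and changing one term of the R-GTD update attains it.
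\end{abstract}

\section{Introduction}

Off-policy temporal-difference (TD) learning with linear features can diverge \citep{baird}. GTD2 \citep{sutton} avoids divergence by minimizing the mean-square projected Bellman error (MSPBE), but the minimizer is unique only if the feature interaction matrix (FIM) is nonsingular. A ridge penalty on the parameters restores uniqueness \citep{yu}. Building on the saddle-point formulations of \citet{lee}, \citet{na} instead penalize the predicted values in the norm of the data distribution. Their method, R-GTD, converges on every instance, and they bound its error by three terms. The first is an approximation error inherited from GTD2. The second depends on which GTD2 solution the penalty selects. The third is a bias of order $1/c$, where $1/c$ is the weight of the penalty. The second term is not estimated, and the constant in the third depends on the FIM. Thus the bound does not say whether R-GTD is accurate on the ill-conditioned problems for which it was designed.

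Several negative results are known for off-policy evaluation. The TD fixed point can be arbitrarily poor \citep{kolter}. With function approximation, ridge-regularized TD can fail to beat the zero prediction at every regularization strength \citep{manek}. A singular FIM can make a realizable value function unidentifiable \citep{ajx,perdomo}, and a small Bellman error need not imply a small value error \citep{fujimoto}. The sharp guarantees for least-squares TD \citep{ajs,ahkj} are expressed through the inverse of the FIM. Convex penalties on predicted values were also used by \citet{huang}, who control the error through realizability assumptions on the value function and a Lagrange multiplier. To our knowledge, the worst-case bias of a value-space penalty has not been determined, and it was not known which penalties have a bias that vanishes independently of the FIM.

In this paper, we answer both questions when the importance ratios are bounded by $\rho$. The obstruction we find is caused by the penalty and is present without function approximation. If $\gamma^2\rho>1$, the Bellman equation can have near-solutions that are far from the value function but have a much smaller weighted norm. They take large values on rarely visited states, and a quadratic penalty grows too slowly to exclude them.

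Our contributions are the following.
\begin{enumerate}
\item[(a)] We compute the exact worst-case bias of R-GTD over Bellman-closed features (Theorem~\ref{thm:exact}). It is of order $1/c$ if $\gamma^2\rho<1$, of order $1/\sqrt c$ if $\gamma^2\rho=1$, and bounded away from zero if $\gamma^2\rho>1$. In the last case, an instance with two features and a singular FIM defeats all values of $c$ at once (Proposition~\ref{prop:singular}).
\item[(b)] We prove matching upper and lower bounds for general convex penalties, allowing singular FIMs (Theorem~\ref{thm:general}). They give an integral test that is necessary and sufficient for the error to vanish uniformly.
\item[(c)] We identify the best rate in this family and attain it with a convergent algorithm that has the same order of cost per step as R-GTD (Corollary~\ref{cor:optimal} and Proposition~\ref{prop:conv}).
\end{enumerate}

\section{Preliminaries}

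\subsection{Markov decision process}

We consider a finite Markov decision process with state space $\mathcal S$, discount factor $\gamma\in(0,1)$, target policy $\pi$, and behavior policy $\beta$. Write $P=P^\pi$ for the transition matrix of $\pi$ and $R^\pi$ for its expected rewards. Set
\[
A:=I-\gamma P,\qquad V:=A^{-1}R^\pi ,
\]
so that $V$ is the value function. Let $d>0$ be a stationary distribution of $\beta$, and let $D=\operatorname{diag}(d)$. For functions on $\mathcal S$ we use
\[
\langle f,g\rangle:=\E[fg],\qquad \|f\|:=\langle f,f\rangle^{1/2},\qquad \|f\|_1:=\E|f|.
\]
Since $\|f\|_1\le\|f\|\le\|f\|_\infty$, a lower bound in $\|\cdot\|_1$ also holds in the other two norms and in the Euclidean norm. The feature matrix $\Phi\in\R^{|\mathcal S|\times q}$ has full column rank, and $\Pi$ is the projection onto its range $\cR(\Phi)$ that is orthogonal for $\langle\cdot,\cdot\rangle$.

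\begin{definition}\label{def:class}
Fix $\gamma\in(0,1)$ and $\rho>1$. For $\nu\ge0$, the class $\cI(\nu)$ consists of all finite instances such that
\begin{enumerate}
\item $\pi(a|s)\le\rho\,\beta(a|s)$ for all $s$ and $a$;
\item $V\in\cR(\Phi)$ and $\|V\|_\infty\le1$;
\item $\|(I-\Pi)Pf\|\le\nu\|f\|$ for all $f\in\cR(\Phi)$.
\end{enumerate}
\end{definition}

The bound on $V$ holds whenever the rewards are scaled to $[-(1-\gamma),1-\gamma]$. The class $\cI(0)$ is that of \emph{Bellman-closed} features, which include the tabular features $\Phi=I$. Larger values of $\nu$ permit a deviation from closedness.

The first condition gives $d^\top P\le\rho\,d^\top P^\beta=\rho\,d^\top$. By Jensen's inequality,
\begin{equation}\label{eq:Pnorm}
\|Pf\|\le\sqrt\rho\,\|f\|,\qquad \|Pf\|_\infty\le\|f\|_\infty .
\end{equation}

\subsection{Review of R-GTD}

Following \citet{na}, let
\[
M:=-\Phi^\top DA\Phi,\qquad B:=\Phi^\top D\Phi,\qquad b:=\Phi^\top DR^\pi .
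\]
The matrix $M$ is the FIM. For $c>0$, the R-GTD iterates converge to the unique solution $\rg$ of the following problem \citep[Problem~6 and Theorem~4.1]{na}.

\begin{problem}\label{prob:rgtd}
Minimize over $\theta\in\R^q$
\[
\frac c2\|\Pi(R^\pi-A\Phi\theta)\|^2+\frac12\|\Phi\theta\|^2 .
\]
\end{problem}

On $\cI(\nu)$, the true projected solution $\Pi V$ equals $V$ and solves the projected Bellman equation. The approximation term in \citep[Theorem~4.4]{na} is therefore zero, and all of the error comes from selection and bias.

The FIM is nonsingular if $\gamma^2\rho\le1$. Indeed, if $M\theta=0$ and $f=\Phi\theta$, then $\|f\|^2=\langle f,\gamma Pf\rangle$, while $\|\gamma Pf\|\le\|f\|$ by \eqref{eq:Pnorm}. This forces $\gamma Pf=f$, and so $f=0$. We will see that singular FIMs occur whenever $\gamma^2\rho>1$, and we call this the \emph{singular regime}. It is the range $p>2$ of the exponent
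\[
p:=\frac{\log\rho}{\log(1/\gamma)},\qquad\text{that is,}\qquad \gamma^p\rho=1 .
\]

\section{Regularized GTD with a general penalty}

This section extends Problem~\ref{prob:rgtd} to a family of penalties and gives an algorithm for the member that will turn out to be optimal. Like R-GTD, each member depends on $\theta$ only through the predicted values.

\begin{definition}
A \emph{penalty} is an even convex function $\Psi:\R\to[0,\infty)$ such that $\Psi(0)=0<\Psi(1)$ and $\Psi(x)/x^2$ is nondecreasing on $[1,\infty)$. We write $L$ for its Lipschitz constant on $[-1,1]$.
\end{definition}

\begin{problem}\label{prob:general}
Minimize over $f\in\cR(\Phi)$
\[
J(f):=\frac c2\|\Pi(R^\pi-Af)\|^2+\E\Psi(f).
\]
\end{problem}

A minimizer exists because $J$ is continuous and coercive. R-GTD is the case $\Psi(x)=x^2/2$. We will pay particular attention to
\begin{equation}\label{eq:psic}
\Psi_c(x):=\frac12x^2+\frac c2(|x|-1)_+^2 .
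\end{equation}
It agrees with the R-GTD penalty on the range of possible values and is steeper outside that range. Keeping predictions in this range is a common device. Our results show how much of it is needed and what it achieves. Algorithm~\ref{alg} differs from that of \citet{na} only in the last term of the update of $\theta$.

\begin{algorithm}[ht]
\caption{R-GTD with the penalty $\Psi_c$}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $c>0$, step sizes $\alpha_k>0$, and $\theta_0,w_0,\lambda_0\in\R^q$.
\FOR{$k=0,1,\dots$}
\STATE Independently of the past, draw $s_k\sim d$, $a_k\sim\beta(\cdot|s_k)$, the next state $s_k'$, and the reward $r_k=r(s_k,a_k,s_k')$.
\STATE With $\phi_k,\phi_k'$ the feature vectors of $s_k,s_k'$ and $\rho_k=\pi(a_k|s_k)/\beta(a_k|s_k)$, set
\begin{align*}
\theta_{k+1}&=\theta_k+\alpha_k\bigl((\phi_k-\gamma\rho_k\phi_k')\,\phi_k^\top\lambda_k-\phi_k\Psi_c'(\phi_k^\top\theta_k)\bigr),\\
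w_{k+1}&=w_k-\alpha_k\phi_k\phi_k^\top(cw_k+\lambda_k),\\
\lambda_{k+1}&=\lambda_k+\alpha_k\phi_k\bigl(\rho_kr_k+(\gamma\rho_k\phi_k'-\phi_k)^\top\theta_k+\phi_k^\top w_k\bigr).
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:conv}
Suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. On every instance, whether or not the FIM is singular, $\Phi\theta_k$ converges almost surely to the unique solution of Problem~\ref{prob:general} with $\Psi=\Psi_c$.
\end{proposition}

Appendix~\ref{app:conv} contains the proof.

\section{Worst-case error bounds}

We first treat R-GTD itself, for which the answer is exact. We then turn to general penalties.

\subsection{The exact bias of R-GTD}

Let $z=z(c)$ be the smaller root of
\begin{equation}\label{eq:z}
\gamma z^2-\bigl(1+\gamma^2\rho+c^{-1}\bigr)z+\gamma\rho=0 .
\end{equation}
The roots are positive and distinct, and their product is $\rho$. Hence $0<z<\sqrt\rho$.

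\begin{theorem}\label{thm:exact}
For all $\gamma\in(0,1)$, $\rho>1$, and $c>0$,
\[
\sup_{\cI(0)}\|\Phi\rg-V\|_1=W(c):=1-\frac{(1-\gamma)^2\rho z}{\gamma(\rho-z)^2}.
\]
The supremum is approached by tabular instances with the constant reward $1-\gamma$. As $c\to\infty$,
\[
W(c)\sim\frac{1+\gamma}{(1-\gamma)(1-\gamma^2\rho)}\cdot\frac1c\quad\text{if }\gamma^2\rho<1,
\qquad
W(c)\sim\frac{1+\gamma}{1-\gamma}\cdot\frac1{\sqrt c}\quad\text{if }\gamma^2\rho=1 .
\]
If $\gamma^2\rho>1$, then $W(c)$ decreases to
\[
W_\infty:=\frac{(\rho-1)(\gamma^2\rho-1)}{(\gamma\rho-1)^2}=1-\frac{\rho(1-\gamma)^2}{(\gamma\rho-1)^2}>0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:exact}, rearranges the error in decreasing order and compares it with the error on one model chain. This strategy comes from Talenti's comparison principle for elliptic equations \citep{talenti}.

The zero prediction has error at most $1$, and $W_\infty\to1$ as $\gamma\to1$ for every fixed $\rho>1$. For $\gamma=0.99$ we have $W_\infty>0.9997$ when $\rho=2$, and $W_\infty>0.98$ already when $\rho=1.1$.

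Each individual instance in $\cI(0)$ has a nonsingular FIM, so its own bias does vanish as $c\to\infty$. An arbitrarily small deviation from closedness removes this possibility too.

\begin{proposition}\label{prop:singular}
Let $\gamma^2\rho>1$, $\nu>0$, and $\varepsilon>0$. There is an instance in $\cI(\nu)$ with two features, $V=\Phi(1,0)^\top=\one$, and $\ker M=\operatorname{span}\{(0,1)^\top\}$, on which
\[
\|\Phi\rg-V\|_1\ge W_\infty-\varepsilon\qquad\text{for every }c>0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:examples}. The example also shows that the singular case of \citep[Lemma~4.3]{na} needs a correction. That lemma obtains $\lim_{c\to\infty}\rg$ from a GTD2 solution by removing its Euclidean projection onto $\ker M$. Here it would give $(1,0)^\top$, which has zero error. The projection must instead be orthogonal for the inner product defined by $B$, since Problem~\ref{prob:rgtd} is ordinary ridge regression in the coordinates $B^{1/2}\theta$.

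\subsection{Matching bounds for general penalties}

Throughout this subsection, $p>2$. The growth of a penalty enters through
\[
F(y):=1+\int_1^y\frac{\Psi(x)}{x^{p+1}}\,dx,\qquad y\ge1 .
\]
For $c\ge1$ and $\nu\in[0,1]$, define
\begin{equation}\label{eq:rate}
\cE_\Psi(c,\nu):=\inf_{y\ge1}\ \max\Bigl\{F(y)^{-\frac1{p-1}},\ \Bigl(\frac{y^{p-2}}c\Bigr)^{\frac1{p-1}},\ y\,\nu^{\frac2{p-2}}\Bigr\}\in(0,1].
\end{equation}

\begin{theorem}\label{thm:general}
Let $\gamma^2\rho>1$ and let $\Psi$ be a penalty. There are constants $C_1,C_2>0$, depending only on $\gamma$, $\rho$, $\Psi(1)$, and $L$, such that the following hold for all $c\ge1$ and $\nu\in[0,1]$.
\begin{enumerate}
\item[(a)] On every instance in $\cI(\nu)$, every solution $f$ of Problem~\ref{prob:general} satisfies
\[
\|f-V\|\le C_2\,\cE_\Psi(c,\nu).
\]
\item[(b)] On some instance in $\cI(\nu)$ with constant reward, every solution satisfies
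\[
\|f-V\|_1\ge C_1\,\cE_\Psi(c,\nu).
\]
\end{enumerate}
In particular, the worst-case error tends to zero as $c\to\infty$ and $\nu\to0$ if and only if
\[
\int_1^\infty\frac{\Psi(x)}{x^{p+1}}\,dx=\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. The bounds do not involve the FIM, the number of states, or the number of features. Table~\ref{tab} evaluates them for power penalties. R-GTD belongs to the first row throughout the singular regime.

\begin{table}[ht]
\centering
\caption{Worst-case error over $\cI(\nu)$, up to constants depending on $\gamma,\rho,m$, in either $\|\cdot\|_1$ or $\|\cdot\|$.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Penalty & Error\\
\midrule
$|x|^m$, $2\le m<p$ & $1$\\[3pt]
$|x|^p$ & $\bigl(1+\log\min\{c,1/\nu\}\bigr)^{-\frac1{p-1}}$\\[3pt]
$|x|^m$, $m>p$ & $c^{-\frac{m-p}{(m-2)(p-1)}}+\nu^{\frac{2(m-p)}{(m-1)(p-2)}}$\\[3pt]
$\Psi_c$ & $c^{-\frac1{p-1}}+\nu^{\frac2{p-2}}$\\
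\bottomrule
\end{tabular}
\end{table}

The constants in Theorem~\ref{thm:general} depend on $\Psi$ only through its restriction to $[-1,1]$. We may therefore optimize the rest of the penalty separately for each $c$.

\begin{corollary}\label{cor:optimal}
Let $\gamma^2\rho>1$, $c\ge1$, and $\nu\in[0,1]$. The following hold with constants depending only on $\gamma$ and $\rho$.
\begin{enumerate}
\item[(a)] The limit of Algorithm~\ref{alg} has error $O\bigl(c^{-1/(p-1)}+\nu^{2/(p-2)}\bigr)$ in $\|\cdot\|$ on all of $\cI(\nu)$.
\item[(b)] Every penalty equal to $x^2/2$ on $[-1,1]$ has worst-case error $\Omega\bigl(c^{-1/(p-1)}+\nu^{2/(p-2)}\bigr)$ in $\|\cdot\|_1$, even if it is chosen using $c$ and $\nu$.
\item[(c)] Every rule that computes a value estimate from $(\Phi,d,P,b)$ has worst-case error $\Omega\bigl(\nu^{2/(p-2)}\bigr)$ in $\|\cdot\|_1$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:cor} proves the corollary and verifies the table. By part (c), once $c$ is large, no other way of choosing a point in the GTD2 solution set from these data improves on Algorithm~\ref{alg} by more than a constant factor in the worst case.

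\section{Examples}\label{sec:examples}

All of our lower bounds use a reset chain of the kind familiar from exploration problems \citep{koenig}. The chain $\cC_N$ has states $0,\dots,N$ and two actions. \emph{Advance} moves from $j$ to $\min\{j+1,N\}$, and \emph{reset} moves to $0$. The target policy always advances, and the behavior policy advances with probability $1/\rho$. The stationary distribution is
\[
d_j=\mu_j:=(1-\rho^{-1})\rho^{-j}\quad(j<N),\qquad d_N=\rho^{-N}.
\]
Unless stated otherwise, every reward is $1-\gamma$, so $V=\one$. The function $g_j:=\gamma^{-j}$ satisfies $(Ag)_j=0$ for $j<N$, and
\begin{equation}\label{eq:Ag}
(Ag)_N=(1-\gamma)\gamma^{-N},\qquad \|Ag\|^2=(1-\gamma)^2\sigma_N,\qquad \sigma_N:=(\gamma^2\rho)^{-N}=\gamma^{N(p-2)} .
\end{equation}
It is a truncated rational bubble in the sense of asset pricing \citep{blanchard}. In the singular regime, $\|g\|$ stays bounded as $N$ grows while $\|Ag\|$ decays exponentially. Subtracting a multiple of $g$ from $V$ then lowers the quadratic penalty at almost no cost in Bellman error.

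\begin{proposition}\label{prop:ridge}
Let $\gamma^2\rho>1$ and $\Phi=I$.
\begin{enumerate}
\item[(a)] On $\cC_N$,
\[
\|\rg-V\|_1\ge\frac{\langle\one,g\rangle^2}{\|g\|^2+c(1-\gamma)^2\sigma_N}.
\]
The right side tends to $W_\infty$ if $N\to\infty$ and $c=o\bigl((\gamma^2\rho)^N\bigr)$.
\item[(b)] If the penalty in Problem~\ref{prob:rgtd} is replaced by the ridge penalty $\frac12\sum_s\theta_s^2$, then on every tabular instance in $\cI(0)$ the solution satisfies $\|\theta-V\|\le C\sqrt{|\mathcal S|}\,c^{-1/p}$, where $C$ depends only on $\gamma$ and $\rho$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. To reach a fixed accuracy below $W_\infty$, R-GTD can thus require $c$ exponential in $|\mathcal S|$, whereas a polynomial suffices for the ridge penalty.

For a numerical instance, take $\gamma=0.99$, $\rho=2$, and $100$ states. Then $\langle\one,g\rangle>1.0102$, $\|g\|^2<1.0208$, and $\sigma_{99}<1.2\cdot10^{-29}$. Scale the rewards to $1$, so that every state has value $100$. Since $\rg$ is linear in the rewards, tabular R-GTD has mean absolute error above $99.8$ for every $c\le10^{30}$.

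\section{Conclusion and limitations}

The $O(1/c)$ bias of R-GTD holds uniformly over Bellman-closed features exactly when $\gamma^2\rho<1$. In the singular regime the worst-case bias does not vanish, and it is close to the error of predicting zero when the horizon is long. A penalty restores a uniform guarantee exactly when it passes the integral test of Theorem~\ref{thm:general}, and the best resulting rate is $c^{-1/(p-1)}$.

Our results concern the limit points of the algorithms and give no sample complexity. The upper bounds assume realizability and a known range of values. The exact formula is for the mean absolute error, and the constants for general penalties have not been optimized. Finally, $p$ is large when $\gamma$ is close to one, so even the optimal uniform rate can be slow.

\appendix

\section{Mathematical preliminaries}

This appendix proves four lemmas. Every instance in it satisfies the first two conditions of Definition~\ref{def:class}. We write $X\lesssim Y$ if $X\le CY$ for a constant depending only on $\gamma$ and $\rho$. In Appendix~\ref{app:general}, the constant may also depend on $\Psi(1)$ and $L$.

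\subsection{A variational formula for the error}

\begin{lemma}\label{lem:var}
Let $h=V-\Phi\rg$. For every nonzero $v\in\cR(\Phi)$,
\[
\|h\|_1\ \ge\ \langle V,h\rangle=\|h\|^2+c\|\Pi Ah\|^2\ \ge\ \frac{\langle V,v\rangle^2}{\|v\|^2+c\|\Pi Av\|^2}.
\]
\end{lemma}

\begin{proof}
Since $R^\pi=AV$, the optimality condition of Problem~\ref{prob:rgtd} is
\[
\langle h,v\rangle+c\langle\Pi Ah,\Pi Av\rangle=\langle V,v\rangle\qquad\text{for all }v\in\cR(\Phi).
\]
Taking $v=h\in\cR(\Phi)$ gives the equality. The first inequality follows from $\|V\|_\infty\le1$. The last is the Cauchy--Schwarz inequality for the inner product on the left side.
\end{proof}

\subsection{Comparison with the infinite chain}

Let $\ell^2(\mu)$ be the space of sequences $(v_j)_{j\ge0}$ with inner product $\langle v,v'\rangle_\mu=\sum_j\mu_jv_jv_j'$. Define a bounded operator and its adjoint by
\[
(A_\infty v)_j=v_j-\gamma v_{j+1},\qquad (A_\infty^*v)_j=v_j-\gamma\rho\,v_{j-1},\qquad v_{-1}:=0 .
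\]
Let $\chi_i$ be the indicator of $\{j\ge i\}$, so that $\langle\one,\chi_i\rangle_\mu=\|\chi_i\|_\mu^2=\rho^{-i}$.

For $h:\mathcal S\to\R$, let $h^\downarrow$ be the nonincreasing function on $(0,1)$ with the same distribution as $|h|$ under $d$. Let $\bar h_j$ be its average over $(\rho^{-j-1},\rho^{-j})$, an interval of length $\mu_j$. By construction and Jensen's inequality,
\begin{equation}\label{eq:bar}
\langle\one,\bar h\rangle_\mu=\|h\|_1,\qquad \|\bar h\|_\mu\le\|h\| .
\end{equation}
The next lemma is a form of the standard rearrangement estimate for an operator bounded on $L^1$ and $L^\infty$ \citep{bennett}.

\begin{lemma}\label{lem:compare}
If $u=Ah$, then $\langle\chi_i,A_\infty\bar h\rangle_\mu\le\langle\chi_i,\bar u\rangle_\mu$ for every $i\ge0$.
\end{lemma}

\begin{proof}
For $x\in(0,1]$, placing weight on the largest values of $|h|$ first shows that
\[
Q_h(x):=\int_0^xh^\downarrow=\max\{\langle\xi,|h|\rangle:\ 0\le\xi\le1,\ \E\xi\le x\}.
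\]
Take a maximizer $\xi$ and put $\xi'(s')=\sum_sd(s)\xi(s)P(s,s')/(\rho\,d(s'))$. Then $0\le\xi'\le1$ because $d^\top P\le\rho\,d^\top$, and $\E\xi'\le x/\rho$. From $|h|\le\gamma P|h|+|u|$ we obtain
\[
Q_h(x)\le\gamma\rho\langle\xi',|h|\rangle+\langle\xi,|u|\rangle\le\gamma\rho\,Q_h(x/\rho)+Q_u(x).
\]
At $x=\rho^{-i}$ this is the claim, since $\langle\chi_i,A_\infty\bar h\rangle_\mu=Q_h(\rho^{-i})-\gamma\rho\,Q_h(\rho^{-i-1})$ and $\langle\chi_i,\bar u\rangle_\mu=Q_u(\rho^{-i})$.
\end{proof}

\subsection{Near-solutions have heavy tails}

\begin{lemma}\label{lem:tail}
Let $p>2$. For $h:\mathcal S\to\R$ and $x>0$, put $T(x):=\E[h^2\one\{|h|>x\}]$. Then
\[
\|h\|^p\lesssim(x+\|h\|)^{p-2}\bigl(T(x)+\|Ah\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Assume $t:=\|h\|>0$, and let $\zeta=\gamma\sqrt\rho>1$. For every $k\ge0$,
\[
h=\gamma^kP^kh+\sum_{j<k}\gamma^jP^jAh .
\]
In the first term, split $h$ according to whether $|h|\le x$. By \eqref{eq:Pnorm},
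\[
t\le\gamma^kx+\zeta^k\sqrt{T(x)}+\frac{\zeta^k}{\zeta-1}\|Ah\| .
\]
Take the least $k\ge0$ with $\gamma^kx\le t/2$. Then $t^2\lesssim\zeta^{2k}(T(x)+\|Ah\|^2)$ and $\gamma^{-k}\le2(x+t)/(\gamma t)$. The claim follows from $\zeta^{2k}=(\gamma^{-k})^{p-2}$.
\end{proof}

\subsection{A singular instance}

\begin{lemma}\label{lem:sing}
Let $p>2$. There are $N_0\ge2$ and $C_0$, depending only on $\gamma$ and $\rho$, with the following property. For each $N\ge N_0$ there is a function $\tilde g$ on $\cC_N$ such that:
\begin{enumerate}
\item[(i)] $\|\tilde g-g\|_\infty\le C_0\sigma_N$ and $g/2\le\tilde g\le2g$;
\item[(ii)] $\Phi=[\one,\tilde g]$ has rank two, $\Pi A\tilde g=0$, and $\ker M=\operatorname{span}\{(0,1)^\top\}$;
\item[(iii)] $\|(I-\Pi)Pf\|\le C_0\sqrt{\sigma_N}\,\|f\|$ for all $f\in\cR(\Phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_j$ be the indicator of state $j$, and set $\tilde g=g+(x_0+\gamma x_1)e_0+x_1e_1$. Then $A\tilde g=x_0e_0+x_1e_1+Ag$. By \eqref{eq:Ag}, the conditions $\langle\one,A\tilde g\rangle=\langle\tilde g,A\tilde g\rangle=0$ read
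\begin{align*}
\mu_0x_0+\mu_1x_1&=-(1-\gamma)(\gamma\rho)^{-N},\\
\mu_0x_0(1+x_0+\gamma x_1)+\mu_1x_1(\gamma^{-1}+x_1)&=-(1-\gamma)\sigma_N .
\end{align*}
The left side is a smooth map of $(x_0,x_1)$ that does not depend on $N$. It vanishes at the origin, where its Jacobian determinant is $\mu_0\mu_1(\gamma^{-1}-1)\ne0$. Both right sides are at most $\sigma_N$ in absolute value. For large $N$, the inverse function theorem therefore gives a solution with $|x_0|+|x_1|\lesssim\sigma_N$. Increasing $N_0$ if necessary, we obtain (i) and
\begin{equation}\label{eq:gap}
\tilde g_1-\tilde g_0\ge(\gamma^{-1}-1)/2 .
\end{equation}
In particular, $\Phi$ has rank two. The two equations say that $\Pi A\tilde g=0$, so the second column of $M$ is zero. Since $M_{11}=-(1-\gamma)\ne0$, we obtain (ii).

For $f=\theta_1\one+\theta_2\tilde g$, the identities $P\one=\one$ and $\gamma P\tilde g=\tilde g-A\tilde g$ give $(I-\Pi)Pf=-\theta_2A\tilde g/\gamma$. We have $\|A\tilde g\|\lesssim\sqrt{\sigma_N}$, and \eqref{eq:gap} gives $|\theta_2|\lesssim|f_1-f_0|\le2\|f\|/\sqrt{\mu_1}$. This proves (iii).
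\end{proof}

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

As in \citep{na}, we use the theorem of \citet{borkar}. It states that $x_{k+1}=x_k+\alpha_k(H(x_k)+\epsilon_{k+1})$ converges almost surely to $x^*$, for the stated step sizes, under three conditions:
\begin{itemize}
\item $H$ is Lipschitz, and $x^*$ is a globally asymptotically stable equilibrium of $\dot x=H(x)$;
\item $H_\infty(x)=\lim_{a\to\infty}H(ax)/a$ exists, and $0$ is asymptotically stable for $\dot x=H_\infty(x)$;
\item $\epsilon_{k+1}$ is a martingale difference with conditional second moment $O(1+|x_k|^2)$.
\end{itemize}
The mean dynamics of Algorithm~\ref{alg} are
\[
\dot\theta=-\Phi^\top D\Psi_c'(\Phi\theta)-M^\top\lambda,\qquad \dot w=-B(cw+\lambda),\qquad \dot\lambda=b+M\theta+Bw .
\]
The function $\Psi_c'$ is Lipschitz and the samples take finitely many values, so the Lipschitz and noise conditions hold. At an equilibrium, $w=-B^{-1}(b+M\theta)$ and $\lambda=-cw$, and the first equation becomes $\nabla_\theta J(\Phi\theta)=0$. By strong convexity there is exactly one equilibrium.

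Let $(\tilde\theta,\tilde w,\tilde\lambda)$ be the deviation from it. Since $\Psi_c'(x)-x$ is nondecreasing and the cross terms cancel,
\[
\frac12\frac{d}{dt}\bigl(|\tilde\theta|^2+|\tilde w|^2+|\tilde\lambda|^2\bigr)\le-\tilde\theta^\top B\tilde\theta-c\,\tilde w^\top B\tilde w .
\]
On a trajectory where the right side vanishes identically, $\tilde\theta=\tilde w=0$, and the equation for $w$ gives $\tilde\lambda=0$. LaSalle's principle yields global asymptotic stability. The field $H_\infty$ has the same form, with $b=0$ and with $(1+c)x$ in place of $\Psi_c'(x)$, so the same argument applies to it. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{(a) Solution on the infinite chain.}
Set
\[
\kappa:=\frac{(1-\gamma)z}{\gamma(\rho-z)}>0,\qquad \lambda:=\kappa\sum_{i\ge0}z^i\chi_i,\qquad h^\circ:=\one-A_\infty^*\lambda .
\]
The series converges in $\ell^2(\mu)$ because $z<\sqrt\rho$. We claim that
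\begin{equation}\label{eq:kkt}
\lambda=cA_\infty h^\circ .
\end{equation}
Put $a=1+\gamma^2\rho+c^{-1}$. Since $A_\infty\one=(1-\gamma)\one$, the claim is equivalent to
\[
a\lambda_j-\gamma\rho\lambda_{j-1}-\gamma\lambda_{j+1}=1-\gamma\qquad(j\ge0).
\]
By \eqref{eq:z}, $a=\gamma z+\gamma\rho/z$. At $j=0$ the left side is therefore $\kappa(a-\gamma-\gamma z)=\kappa\gamma(\rho-z)/z=1-\gamma$. Since $\lambda_j-\lambda_{j-1}=\kappa z^j$ for $j\ge0$, the left side changes between $j-1$ and $j$ by $\kappa z^{j-1}(az-\gamma\rho-\gamma z^2)=0$. This proves \eqref{eq:kkt}.

We now compute $\langle\one,h^\circ\rangle_\mu$ in two ways. First,
\[
\langle\one,h^\circ\rangle_\mu=1-(1-\gamma)\langle\one,\lambda\rangle_\mu=1-\frac{(1-\gamma)\kappa\rho}{\rho-z}=W(c).
\]
Second, substituting $\one=h^\circ+A_\infty^*\lambda$ and using \eqref{eq:kkt},
\begin{equation}\label{eq:energy}
W(c)=\|h^\circ\|_\mu^2+c^{-1}\|\lambda\|_\mu^2=\|h^\circ\|_\mu^2+c\|A_\infty h^\circ\|_\mu^2>0 .
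\end{equation}

\paragraph{(b) Upper bound.}
Take an instance in $\cI(0)$, any function $h$ on it, and $u=Ah$. The sequence $\lambda$ is a nonnegative combination of the $\chi_i$, so Lemma~\ref{lem:compare} gives $\langle\lambda,A_\infty\bar h\rangle_\mu\le\langle\lambda,\bar u\rangle_\mu$. By \eqref{eq:bar}, the Cauchy--Schwarz inequality, and \eqref{eq:energy},
\begin{align*}
\|h\|_1=\langle h^\circ,\bar h\rangle_\mu+\langle\lambda,A_\infty\bar h\rangle_\mu
&\le\|h^\circ\|_\mu\|h\|+\|\lambda\|_\mu\|Ah\|\\
&\le\sqrt{W(c)}\,\bigl(\|h\|^2+c\|Ah\|^2\bigr)^{1/2}.
\end{align*}
Now let $h=V-\Phi\rg$. Closedness gives $\Pi Ah=Ah$, so $\|h\|^2+c\|Ah\|^2\le\|h\|_1$ by Lemma~\ref{lem:var}. Hence $\|h\|_1\le W(c)$.

\paragraph{(c) Lower bound.}
On $\cC_N$ with $\Phi=I$, apply Lemma~\ref{lem:var} to $v_j=h_j^\circ\one\{j<N\}$. Both $v$ and $Av$ vanish at state $N$, and $d_j=\mu_j$ for $j<N$. Extending $v$ by zero, we get
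\[
\|\rg-V\|_1\ge\frac{\langle\one,v\rangle_\mu^2}{\|v\|_\mu^2+c\|A_\infty v\|_\mu^2}.
\]
As $N\to\infty$, $v\to h^\circ$ in $\ell^2(\mu)$. By \eqref{eq:energy}, the right side tends to $W(c)^2/W(c)=W(c)$.

\paragraph{(d) Asymptotics.}
Equation~\eqref{eq:z} can be written as $c^{-1}=(1-\gamma z)(\gamma\rho-z)/z$. Its smaller root increases to $\min\{\gamma^{-1},\gamma\rho\}$ as $c\to\infty$, and $W$ is decreasing in $z$. If $\gamma^2\rho>1$, substituting $z=\gamma^{-1}$ gives $W_\infty$. Otherwise write $z=\gamma\rho(1-\delta)$, where $\delta\to0$. Then
\[
W(c)=1-\frac{1-\delta}{(1+\gamma\delta/(1-\gamma))^2}\sim\frac{1+\gamma}{1-\gamma}\,\delta,
\qquad
\frac1c=\frac{(1-\gamma^2\rho+\gamma^2\rho\delta)\,\delta}{1-\delta}.
\]
Thus $\delta\sim1/((1-\gamma^2\rho)c)$ if $\gamma^2\rho<1$, and $\delta\sim c^{-1/2}$ if $\gamma^2\rho=1$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

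A penalty is nondecreasing in $|x|$ and satisfies $\Psi(1)\le L$. Moreover,
\begin{equation}\label{eq:lip}
\Psi(v)-\Psi(x)\le L|v-x|\qquad\text{for }|v|\le1,\ x\in\R ,
\end{equation}
because the left side is nonpositive when $|x|>1$.

\paragraph{(a) Upper bound.}
We combine minimality with the conditional stability estimate of Lemma~\ref{lem:tail}, a pattern used for inverse problems by \citet{cheng}.

Let $f$ be a solution, $h=(V-f)/2$, and $t=\|h\|$. We may assume $t>0$. Where $|h|>1$ we have $|f|\ge2|h|-1\ge|h|$, so $\Psi(f)-\Psi(V)\ge\Psi(h)-2L|h|$. Elsewhere, \eqref{eq:lip} gives $\Psi(f)-\Psi(V)\ge-2L|h|$. The inequality $J(f)\le J(V)$ therefore implies
\begin{equation}\label{eq:basic}
2c\|\Pi Ah\|^2+\E[\Psi(h)\one\{|h|>1\}]\le2Lt .
\end{equation}
Since $\Psi(x)\ge\Psi(1)x^2$ for $|x|\ge1$, we get $t^2\le1+2Lt/\Psi(1)$, and so $t\lesssim1$. Since $h\in\cR(\Phi)$, we have $(I-\Pi)Ah=-\gamma(I-\Pi)Ph$. Together with \eqref{eq:basic}, this gives
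\begin{equation}\label{eq:resid}
\|Ah\|^2\le Lt/c+\nu^2t^2 .
\end{equation}
By Lemma~\ref{lem:tail} and $t\lesssim1$, there is a constant $a_0>0$ such that
\begin{equation}\label{eq:tailused}
T(x)+\|Ah\|^2\ge2a_0t^px^{2-p}\qquad\text{for all }x\ge1 .
\end{equation}

Fix $y\ge1$. If $\|Ah\|^2>a_0t^py^{2-p}$, then one of the two terms in \eqref{eq:resid} exceeds half of this quantity. Hence
\[
t\lesssim(y^{p-2}/c)^{1/(p-1)}\qquad\text{or}\qquad t\lesssim y\,\nu^{2/(p-2)} .
\]
Otherwise, \eqref{eq:tailused} gives $T(x)\ge a_0t^px^{2-p}$ on $[1,y]$. The function $\omega(x)=\Psi(x)/x^2$ is continuous and nondecreasing on $[1,\infty)$. Fubini's theorem and integration by parts yield
\begin{align*}
\E[\Psi(h)\one\{|h|>1\}]&\ge\omega(1)T(1)+\int_1^yT(x)\,d\omega(x)\\
&\ge a_0t^p\Bigl(\omega(y)y^{2-p}+(p-2)\int_1^y\omega(x)x^{1-p}\,dx\Bigr)\\
&\ge a_0(p-2)\,t^p\,(F(y)-1).
\end{align*}
With \eqref{eq:basic} and $t\lesssim1$, this gives $t^{p-1}F(y)\lesssim1$. In every case, $t$ is at most a constant times the maximum in \eqref{eq:rate}. Taking the infimum over $y$ proves (a).

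\paragraph{(b) Lower bound.}
Write $\cE=\cE_\Psi(c,\nu)$. We first find $y\ge1$ with $F(y)\le(2/\cE)^{p-1}$ for which at least one of the following holds:
\[
\text{(I)}\quad y^{p-2}\ge c\,\cE^{p-1},\qquad\qquad\text{(II)}\quad y\,\nu^{2/(p-2)}\ge\cE .
\]
If $F$ takes the value $(2/\cE)^{p-1}$, choose $y$ where it does. The first entry of the maximum in \eqref{eq:rate} is then $\cE/2$, so one of the other two is at least $\cE$. If $F$ never takes this value, it stays below it by continuity, and any large $y$ satisfies (I).

Let $t=\eta\cE$, where $\eta\in(0,1/2]$ is a small constant to be chosen. Let $N$ be the largest integer with $2t\gamma^{-N-1}\le y$. Then $\gamma^N<2t/(\gamma^2y)\le2\eta/\gamma^2$. For small $\eta$ we thus have $N\ge N_0$, and
\begin{equation}\label{eq:sigma}
\sigma_N\lesssim(t/y)^{p-2}.
\end{equation}
Here and below, the implied constants do not depend on $\eta$.

In case (I), use $\cC_N$ with $\Phi=I$ and put $v=g$. This instance lies in $\cI(0)\subseteq\cI(\nu)$. By \eqref{eq:Ag} and \eqref{eq:sigma},
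\begin{equation}\label{eq:cost}
c\|\Pi A(tv)\|^2\lesssim\eta^{p-1}t ,
\end{equation}
because $ct^2\sigma_N\lesssim ct^py^{2-p}\le t^p\cE^{1-p}$. In case (II), use $\cC_N$ with the features of Lemma~\ref{lem:sing} and put $v=\tilde g$. Then the left side of \eqref{eq:cost} is zero. Also $\sqrt{\sigma_N}\lesssim\eta^{(p-2)/2}\nu$ by \eqref{eq:sigma}, so the instance lies in $\cI(\nu)$ for small $\eta$.

In both cases $V=\one$, $\one-tv\in\cR(\Phi)$, and $g/2\le v\le2g$. We compare the penalties of $\one-tv$ and $\one$ state by state. At state $0$ we have $t/2\le tv_0\le1$, so convexity gives
\[
\Psi(1-tv_0)\le(1-t/2)\Psi(1).
\]
At any state with $tv_j\le2$, the penalty does not increase.

At a state with $tv_j>2$, it increases by at most $\Psi(x_j)$, where $x_j:=2t\gamma^{-j}$. For these states, the intervals $[x_j,x_j/\gamma]$ lie in $[1,y]$ and have disjoint interiors. Furthermore, $d_j\le\rho^{-j}=(2t)^px_j^{-p}$, and
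\[
\int_{x_j}^{x_j/\gamma}\frac{\Psi(x)}{x^{p+1}}\,dx\ge\frac{1-\gamma^p}{p}\,\Psi(x_j)\,x_j^{-p}.
\]
The total increase from these states is therefore $\lesssim t^pF(y)\le(2\eta)^{p-1}t$.

Combining these estimates with \eqref{eq:cost}, we find a constant $C$ such that
\[
J(V)-J(\one-tv)\ge\bigl(\mu_0\Psi(1)/2-C\eta^{p-1}\bigr)t\ge\mu_0\Psi(1)\,t/4
\]
once $\eta$ is small enough. For any solution $f$, \eqref{eq:lip} now gives
\[
L\|f-V\|_1\ge\E[\Psi(V)-\Psi(f)]\ge J(V)-J(f)\ge\mu_0\Psi(1)\,\eta\,\cE/4 .
\]

\paragraph{(c) The integral test.}
If $F(\infty)<\infty$, then $\cE_\Psi(c,\nu)\ge F(\infty)^{-1/(p-1)}$ for all $c$ and $\nu$. For each fixed $y$, the upper limit of $\cE_\Psi(c,\nu)$ as $c\to\infty$ and $\nu\to0$ is at most $F(y)^{-1/(p-1)}$. This upper limit is therefore zero if $F(\infty)=\infty$. \qed

\section{Proof of Corollary~\ref{cor:optimal} and verification of Table~\ref{tab}}\label{app:cor}

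\paragraph{Parts (a) and (b).}
All the penalties concerned have $\Psi(1)=1/2$ and $L=1$. For $\Psi_c$ we have $F(2)\gtrsim c$, so taking $y=2$ in \eqref{eq:rate} proves (a). For any penalty, the constraint $y\ge1$ gives $\cE_\Psi(c,\nu)\ge\max\{c^{-1/(p-1)},\nu^{2/(p-2)}\}$, which proves (b).

\paragraph{Part (c).}
We apply the unidentifiability argument of \citep{ajx,perdomo} to the instance of Lemma~\ref{lem:sing}. Assume $\nu>0$, and take the least $N\ge N_0$ with $C_0\sqrt{\sigma_N}\le\nu$. Then $\gamma^N\gtrsim\nu^{2/(p-2)}$. Consider the rewards $AV_\pm$, where $V_\pm=\pm\gamma^N\tilde g/2$. Both instances lie in $\cI(\nu)$, and both have $b=0$ because $\Pi A\tilde g=0$. The rule returns the same estimate on both. On one of them, its error is at least $\|V_+-V_-\|_1/2\ge\gamma^N/4$.

\paragraph{The table.}
Let $\Psi(x)=|x|^m$. If $m<p$, then $F$ is bounded, which gives the first row.

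If $m=p$, then $F(y)=1+\log y$. Put $n=\min\{c,1/\nu\}$, with $1/0=\infty$. The maximum in \eqref{eq:rate} can be at most $1$ only if $y\le n^{2/(p-2)}$, which gives the lower bound. For $y=n^{1/(2(p-2))}$, the last two entries are bounded by negative powers of $n$, which gives the upper bound.

If $m>p$, then $F(y)$ is of order $y^{m-p}$. The decreasing function $y^{-(m-p)/(p-1)}$ meets the second entry of the maximum at $y=c^{1/(m-2)}$, and it meets the third at $y=\nu^{-2(p-1)/((p-2)(m-1))}$. The infimum is of the order of its value at the smaller of these two points, which gives the third row. The last row follows from parts (a) and (b). \qed

\section{Proofs of Propositions~\ref{prop:singular} and~\ref{prop:ridge}}\label{app:examples}

Let $\gamma^2\rho>1$. Summing geometric series shows that on $\cC_N$, as $N\to\infty$,
\begin{equation}\label{eq:limits}
\langle\one,g\rangle\to\frac{\gamma(\rho-1)}{\gamma\rho-1},\qquad
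\|g\|^2\to\frac{\gamma^2(\rho-1)}{\gamma^2\rho-1},\qquad
\frac{\langle\one,g\rangle^2}{\|g\|^2}\to W_\infty .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
The instance of Lemma~\ref{lem:sing} lies in $\cI(\nu)$ for large $N$. Since $\Pi A\tilde g=0$, Lemma~\ref{lem:var} with $v=\tilde g$ gives
\[
\|\Phi\rg-V\|_1\ge\langle\one,\tilde g\rangle^2/\|\tilde g\|^2\qquad\text{for every }c>0 .
\]
The right side does not depend on $c$. It tends to $W_\infty$ by \eqref{eq:limits} and Lemma~\ref{lem:sing}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Part (a) follows from Lemma~\ref{lem:var} with $v=g$, together with \eqref{eq:Ag} and \eqref{eq:limits}.

For (b), let $h=V-\theta$ and $S=|\mathcal S|$, and write $|h|_2$ for the Euclidean norm. The optimality condition in the direction $h$ gives
\[
c\|Ah\|^2+|h|_2^2=\sum_sV(s)h(s)\le\sqrt S\,|h|_2 .
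\]
Hence $\|h\|\le\|h\|_\infty\le|h|_2\le\sqrt S$ and $\|Ah\|^2\le S/c$. Apply Lemma~\ref{lem:tail} with $x=\sqrt S$, for which $T(x)=0$. It gives $\|h\|^p\lesssim S^{p/2}/c$.
\end{proof}

\end{document}
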